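# Conditional Validity and Optimality of Empirical Likelihood Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood (EL), other Cressie–Read balancing weights and regression adjustment are first-order equivalent ways of using covariates in regression discontinuity (RD) designs. We show that the equivalence breaks down when inference is conditioned on the imbalance seen in the sample. Throughout, the moment functions are bounded, nondegenerate and fixed in number, and balance holds in the population.

Let $N$ be the effective sample size and $J$ the EL balance statistic. Under undersmoothing, for which the coverage-optimal bandwidth rate suffices, the EL confidence set has nominal asymptotic coverage given $J>x$ for every $x=o(N)$. In an explicit local linear example, regression adjustment and all other Cressie–Read weights have this property only when $x=o(\sqrt N)$.

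In the model defined by the balance restrictions, EL is also optimal sample by sample. Consider confidence sets whose probability of erring on any event is at most $\alpha$ times the size of that event as a balance test. Where the EL solutions are interior, every such set contains an EL set. An EL set meets the requirement after its critical value is raised by $O(\log N)$. For each tail, on samples with $J=o(N)$, a factor $1+o(1)$ is enough.

We apply the results to irrelevant covariates flagged by multiplicity-adjusted balance tests. We also extend the conditional Wilks theorem to smooth, strongly identified moment condition models.

## 1 Introduction

Predetermined covariates do two jobs in an RD study. Their balance at the cutoff is tested, and they are used to improve precision, usually through the regression of Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT hereafter). Ma and Yu (2024, MY hereafter) connect the two jobs by treating balance as a set of over-identifying restrictions and imposing them with EL weights. Their estimator is first-order equivalent to CCFT's and to those built from other Cressie–Read divergences; see also Ma, Sasaki and Yu (2026). Their case for EL therefore rests on second-order terms. They also conjecture that large-deviation optimality of EL carries over to covariate adjustment.

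This paper asks whether an adjustment repairs the imbalance that the researcher has actually observed. For imbalances of typical size, all of these methods do, because an efficient estimator is asymptotically independent of the balance statistic. That argument is silent about larger imbalances, whose probability is smaller than the error of the normal approximation. Yet these are the samples in which adjustment matters most, and they arise routinely when many covariates are screened.

We work with a fixed number of bounded, nondegenerate moment functions, and we assume that balance holds in the population. Theorem 1 is a finite-sample bound on the error made by linearizing the EL signed root, valid where $J$ is at most a small multiple of $N$. It holds on every event, relative to the largest probability that a balanced distribution can give that event. The remaining results follow from it and from likelihood comparisons of the same kind.

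Theorem 2 gives an optimality property in the model defined by the balance restrictions. We require that the errors of a confidence set not concentrate on any event that can be recognized from the data. At samples where the EL solutions are interior, every set that meets the requirement at level $\alpha$ contains the EL set with critical value $2\log(1/\alpha)$. EL itself meets the requirement with a critical value larger by $O(\log N)$. This proves a conditional form of the optimality conjectured by MY. For one-sided inference on samples with $J=o(N)$, the two critical values agree asymptotically even when $\alpha$ is fixed.

Theorem 3 is a conditional Wilks theorem. The usual $\chi^2$ calibration remains valid given any locally ancillary event of probability $e^{-o(N)}$, and the outcomes of the EL balance test are such events. Theorem 4 transfers this to undersmoothed RD designs. It also exhibits a design in which the competing methods fail once $J$ is of order $\sqrt N$.

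Theorem 5 shows that the difference is visible without conditioning. Suppose that one of $q$ irrelevant covariates is added because a multiplicity-adjusted balance test flagged it. EL remains valid if $\log q\log\log q=o(N)$, whereas regression adjustment can fail when $\log q\asymp\sqrt N$. Theorem 6 extends conditional validity given $J$ to strongly identified models with smooth, bounded moment functions.

**Related literature.** Newey and Smith (2004) show that EL lacks a second-order bias term present in its competitors. We find that the same term, scaled by the realized value of $J$, governs conditional validity. Kitamura (2001) and Otsu (2010) prove unconditional large-deviation optimality of EL in terms of error exponents. Johansson and Nordin (2020), Zhao and Ding (2023) and Sarfati and Vilfort (2026) study inference given imbalance or after diagnostic checks. Zhao and Ding leave selection among many covariates open. To our knowledge, none of these papers gives a model-free result for exponentially rare imbalances.

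Conditional validity of likelihood methods is a classical parametric theme (Efron and Hinkley, 1978; Cox, 1980; McCullagh, 1984). The step from ancillarity to conditional normality of a score is in the spirit of Sweeting (1992). Lazar and Mykland (1998) examine conditionality of EL through expansions. Our criterion is related to, but different from, the relevant subsets of Buehler (1959) and the bet-proofness of Müller and Norets (2016).

The proofs borrow several devices. These are the dual likelihood of Mykland (1995), mixtures of likelihood ratios (Woodroofe, 1978; Chan and Lai, 2000), and the counting of near-roots of a score (Jensen and Wood, 1998). Theorem 2(a) uses a duality argument as in Honda and Takemura (2010) and the volume argument of Blum and Kalai (1999).

**Organization.** Section 2 describes the setting. Section 3 contains the general conditional results, and Section 4 applies them to RD designs. Section 5 treats general moment condition models. Section 6 concludes. Proofs are in the Appendix.

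**Notation.** We write $Pf=\int f\,dP$, and $\mathbb P_Nf$ or $\bar f$ for a sample mean. $\Pr_P$ refers to $N$ independent draws from $P$, and $(1+s)P$ is the measure with density $1+s$ relative to $P$. The smallest eigenvalue is $\mathrm{mineig}$. The logarithm of a nonpositive number is $-\infty$. The positive constants $c$ and $C$ may change from line to line.

## 2 Regression discontinuity designs

### 2.1 Balancing and the likelihood ratio

We observe $n$ i.i.d. copies of an outcome $Y$, a binary treatment $D$, a score $X$ with cutoff zero, and covariates $Z\in\mathbb R^{k-1}$. The RD effect is $\vartheta$. Let $K$ be a bounded symmetric kernel, $h$ a bandwidth, and $r_p(t)=(1,t,\dots,t^p)^\top$ with $p\ge1$. The equivalent kernel and the signed weight are
$$\mathcal K(t)=\mathrm e_1^\top\Big(\int_0^1r_pr_p^\top K\Big)^{-1}r_p(t)K(t),\qquad W=\mathrm{sign}(X)\,\mathcal K(|X|/h)\,\mathbb 1(|X|\le h).$$
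For a hypothesized effect $\theta$, put
$$g=W(1,Z^\top)^\top,\qquad m=W(Y-\theta D),\qquad U=(m,g^\top)^\top.$$
Define $\ell(\lambda)=\sum_i\log(1+\lambda^\top g_i)$ and $L(b)=\sum_i\log(1+b^\top U_i)$, with maximizers $\hat\lambda$ and $\hat b$. The balance statistic, the likelihood ratio and its signed root are
$$J=2\sup\ell,\qquad LR=2\sup L-J,\qquad r=\mathrm{sign}\Big(\sum_i\frac{m_i}{1+\hat\lambda^\top g_i}\Big)\sqrt{LR}.\tag{1}$$
If $J=\infty$ we set $LR=r=0$. MY's confidence set $CS$ collects the $\theta$ for which $LR\le c_\tau$, the $1-\tau$ quantile of $\chi^2_1$.

**Assumption 1.** (a) The density of $X$ is continuous and positive at zero, and $(Y,Z)$ is bounded. (b) At $\theta=\vartheta$, $\mathrm E[U\mid|X|\le h]=O(h^{p+1})$. (c) At $\theta=\vartheta$, $\mathrm{mineig}(\mathrm E[UU^\top\mid|X|\le h])$ is bounded away from zero as $h\to0$.

Parts (b) and (c) follow from MY's Assumptions 1–3. Boundedness is an additional restriction.

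### 2.2 The moment condition model

The statistics in (1) depend only on the $N$ observations with $|X_i|\le h$. Given $N$, these observations are i.i.d. We therefore first study an i.i.d. sample of size $N$ from a Borel subset $\mathcal O$ of a Euclidean space. The functions $m:\mathcal O\to\mathbb R$ and $g:\mathcal O\to\mathbb R^k$ are given, and $U=(m,g^\top)^\top$ satisfies $\|U\|\le B$. Define
$$\mathcal P=\{P:Pg=0\},\qquad\mathcal P_0=\{P:PU=0\},\qquad\mathcal P_0(\kappa)=\{P\in\mathcal P_0:\mathrm{mineig}(PUU^\top)\ge\kappa\}.$$
Thus $\mathcal P$ is the model of balance and $\mathcal P_0$ is the null hypothesis. We fix $k$, $B$ and $\kappa>0$, and suppose that $\mathcal P_0(\kappa)$ is nonempty. Constants in Section 3 depend only on $(k,B,\kappa)$. Smoothing bias returns in Section 4.

For $P\in\mathcal P_0(\kappa)$, let $\varepsilon$ be the residual from the $L^2(P)$ projection of $m$ on $g$, scaled to have unit variance. Put $\xi=N^{-1/2}\sum_i\varepsilon_i$.

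## 3 Conditional properties of the likelihood ratio

Any event $A\subset\mathcal O^N$ can be read as the rejection region of a balance test. Its size, and a local version of its size, are
$$\mathrm{size}(A)=\sup_{P'\in\mathcal P}\Pr\nolimits_{P'}[A],\qquad\mathrm{size}_P(A)=\sup\Big\{\Pr\nolimits_{P'}[A]:P'\in\mathcal P,\ \tfrac12P\le P'\le\tfrac32P\Big\}.$$
The event may depend on the outcomes and may be arbitrarily unlikely.

### 3.1 Linearization on arbitrary events

**Theorem 1.** There are $c,C>0$ such that, for every $P\in\mathcal P_0(\kappa)$, every event $A$ and all $1\le t\le c\sqrt N$,
$$\Pr\nolimits_P\Big[A,\ J\le cN,\ |r-\xi|>\frac{Ct(t+\sqrt J)}{\sqrt N}\Big]\le Ce^{-t^2/4}\,\mathrm{size}_P(A).$$

**Remark 1.** A Taylor expansion suggests an error of order $J/\sqrt N$. The theorem gives $\sqrt{J/N}$, for the following reason. Every sample mean equals an expectation under a linear tilt $(1+\lambda^\top g)P$ plus the average of a score of the model $\mathcal P$. If that average were large on most of $A$, another balanced distribution would make $A$ much more likely. So on an event whose probability is comparable to its size, the sample resembles one from a linear tilt. The EL weights divide by exactly such a tilt, while other weights undo it only to first order.

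### 3.2 Optimality

Say that a rejection region $\mathcal R$ has *conditional level* $\alpha$ over $\mathcal Q\subset\mathcal P_0$ if
$$\Pr\nolimits_P[A\cap\mathcal R]\le\alpha\cdot\mathrm{size}(A)\quad\text{for all events }A\text{ and all }P\in\mathcal Q.\tag{2}$$
With $A=\mathcal O^N$, this is ordinary validity. If $A$ is ancillary, it is validity given $A$. In general, (2) says that a false rejection of the effect and a rejection by any valid level-$a$ balance test occur together with probability at most $\alpha a$.

Call a sample *interior* if $\hat\lambda$ and $\hat b$ exist and can be chosen so that $1+\hat\lambda^\top g\ge0$ and $1+\hat b^\top U\ge0$ on all of $\mathcal O$. Let $z(\alpha)=\sqrt{2\log(1/\alpha)}$.

**Theorem 2.** (a) Let $N\ge1$ and $\alpha\in(0,1)$.

- If $\mathcal R$ has conditional level $\alpha$ over $\mathcal P_0$, then $LR\ge z(\alpha)^2$ at every interior sample in $\mathcal R$.
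- The set of interior samples with $LR>z(\alpha)^2+2+2(k+1)\log(N+1)$ has conditional level $\alpha$ over $\mathcal P_0$.

(b) Let $\alpha_N\le1/2$, $\log(1/\alpha_N)=o(N)$ and $y_N=o(N)$. There is a sequence $\eta_N\to0$ such that the following hold for all large $N$.

- If $\mathcal R$ has conditional level $\alpha_N$ over $\mathcal P_0(\kappa)$, then $|r|\ge z(\alpha_N)$ at every sample in $\mathcal R$ with $J\le y_N$ and $\mathrm{mineig}(\mathbb P_NUU^\top)\ge2\kappa$.
- Each of the two regions $\{J\le y_N,\ \pm r>(1+\eta_N)z(\alpha_N)\}$ has conditional level $\alpha_N$ over $\mathcal P_0(\kappa)$.

**Remark 2.** Inverting tests turns the theorem into an inclusion between confidence sets. The inclusion holds at individual samples and against all competing procedures. With $\alpha=e^{-aN}$, part (a) is a large-deviation optimality statement for MY's statistic $LR$. The unconditional criterion of Kitamura (2001), applied to the hypothesis $PU=0$, selects $J+LR$ instead. The corresponding confidence set is empty once $J$ exceeds the critical value.

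**Remark 3.** The value $z(\alpha)$ exceeds the normal quantile because (2) includes events that carry information about the effect. The next theorem restores the usual quantile for events that do not.

### 3.3 Conditional Wilks theorem

Call a sequence of intervals $I_N\subset[0,\infty]$ *admissible* if their lengths are bounded away from zero and $\inf I_N=o(N)$.

**Theorem 3.** Let $P\in\mathcal P_0(\kappa)$, possibly depending on $N$, and put $P_t=(1+t\varepsilon/\sqrt N)P$.

(a) Suppose that the events $A_N$ satisfy $\log\Pr_P[A_N]=o(N)$ and $\mathrm{size}_P(A_N)=O(\Pr_P[A_N])$. Then $r\to_d\mathrm N(0,1)$ given $A_N$ if and only if $\Pr_{P_t}[A_N]/\Pr_P[A_N]\to1$ for every $t\in\mathbb R$.

(b) If $I_N$ is admissible, then $\Pr_P[J\in I_N]/\Pr[\chi^2_k\in I_N]\to1$, and $r\to_d\mathrm N(0,1)$ given $J\in I_N$.

**Remark 4.** Part (a) covers all exactly ancillary events of probability $e^{-o(N)}$ at once, so no choice among ancillaries is needed. Part (b) covers passing the EL balance test, failing it, and observing its $p$-value up to a constant factor. The reported interval is the same in every case.

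## 4 Inference after observing an imbalance

### 4.1 Coverage given the balance test

We compare methods in the following sharp design, using the triangular kernel and $h\le1$.

**Design 1.** Let $X$ be uniform on $[-1,1]$, $H$ uniform on $\{0,1\}$ and $R$ uniform on $\{-1,1\}$, all independent. Put $Z=\sqrt2HR$ and $Y=\mathrm{sign}(X)(2H-1)$.

Here $\vartheta=0$ and there is no smoothing bias. The covariate is uncorrelated with the outcome, but its variance differs between units with different treatment effects.

Let $\tilde\vartheta$ be either CCFT's estimator of order $p$ or the ratio $\sum_iw_iW_iY_i/\sum_iw_iW_iD_i$. In the second case the weights minimize the Cressie–Read divergence of index $\varrho$ subject to $\sum_iw_ig_i=0$ and $\sum_iw_i=1$. The indices $\varrho=0,-1,-2$ give EL, exponential tilting and Euclidean weights. With $\omega_j=\int_0^1\mathcal K^j$, define the standardized estimator and a constant:
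$$\tilde t=\frac{\sqrt{nh}\,\tilde\vartheta}{2\sqrt{\omega_2}},\qquad\mathscr B=\begin{cases}-2/\sqrt{\omega_2}&\text{for CCFT},\\ \varrho\,\omega_3/(2\omega_2^{3/2})&\text{for index }\varrho.\end{cases}$$
For $p=1$ we have $\mathcal K(t)=6(1-t)(1-2t)$, $\omega_2=24/5$ and $\omega_3=702/35$. In that case $\mathscr B=0$ only for EL.

**Theorem 4.** Let $nh\to\infty$ and $0\le x_n=o(nh)$.

(a) Suppose that Assumption 1 holds and $(1+x_n)nh^{2p+3}\to0$. Let $I_n$ be intervals with left endpoint $x_n$ and length bounded away from zero. Then
$$\Pr[\vartheta\in CS\mid J\in I_n]\to1-\tau.$$

(b) In Design 1, let $x_n\to\infty$. Given $J>x_n$,
$$\tilde t=\xi+\big(\mathscr Bu_n^2+o_p(1)\big)\frac{x_n}{\sqrt{nh}}+o_p(1),$$
where $(\xi,u_n)$ converges in law to a standard normal variable and the sine of an independent uniform angle. Hence, if $\mathscr B\ne0$, the coverage $\Pr[\tilde t^2\le c_\tau\mid J>x_n]$ tends to $1-\tau$ if and only if $x_n=o(\sqrt{nh})$. It tends to zero if $x_n/\sqrt{nh}\to\infty$.

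**Remark 5.** At MY's coverage-optimal rate $h\asymp n^{-1/(p+2)}$, we have $nh^{2p+3}\asymp(nh)^{-1}$. The bandwidth condition in part (a) then holds over the whole range $x_n=o(nh)$.

**Remark 6.** The distortion in part (b) is a shift of the center of the interval. Replacing the asymptotic standard deviation by a conditionally consistent standard error does not remove it. For CCFT with $p=1$, $nh=200$ and $J$ at its 1% critical value, the leading term is as large as 0.6 standard deviations.

### 4.2 Covariates selected by balance tests

Let $C_1,\dots,C_q$ be additional scalar covariates, where $q=q_n\to\infty$. Write $J_j$ and $CS_j$ for the balance statistic and confidence set that use $(Z,C_j)$, and put $CS_0=CS$.

**Assumption 2.** The $C_j$ are uniformly bounded, $\mathrm E[C_j\mid Y,D,X,Z]=0$, and $\mathrm E[W^2C_j^2\mid|X|\le h]$ is uniformly bounded away from zero.

The candidates are thus irrelevant in mean. Their dependence on each other is unrestricted, and they may be heteroskedastic.

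**Theorem 5.** Let $nh^{2p+3}\to0$ and $\log q\log\log q=o(nh)$.

(a) Suppose that Assumptions 1 and 2 hold, and fix $a\ge0$. Let $\hat\jmath\in\{0,\dots,q\}$ be any function of the data such that $\hat\jmath\ge1$ only if $J_{\hat\jmath}>2\log q-a\log\log q$. Then $\Pr[\vartheta\in CS_{\hat\jmath}]\to1-\tau$.

(b) Take $(X,H,Y)$ as in Design 1, no covariates $Z$, and $C_j=\sqrt2HR_j$ with independent uniform signs $R_j$. Let $\hat\jmath$ maximize $J_j$. Then $\Pr[\vartheta\in CS_{\hat\jmath}]\to1-\tau$. The estimators of Section 4.1 that adjust for $C_{\hat\jmath}$ satisfy
$$\tilde t=\xi+\big(2\mathscr B+o_p(1)\big)\frac{\log q}{\sqrt{nh}}+o_p(1),\qquad\xi\to_d\mathrm N(0,1).$$

**Remark 7.** In part (a), the choice among flagged covariates may use the outcomes. In part (b), adjusting for one useless covariate drives the unconditional coverage of the regression interval to zero when $\log q/\sqrt{nh}\to\infty$.

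## 5 General over-identified models

Balance restrictions do not involve the parameter. Conditional validity given $J$ does not depend on this feature.

**Assumption 3.** The data are $N$ i.i.d. draws from a fixed $P$, and $\Theta\subset\mathbb R^d$ is compact and convex. The function $\psi(\cdot,\theta)\in\mathbb R^{d+k}$, $k\ge1$, is twice continuously differentiable in $\theta$. It and its first two derivatives are uniformly bounded. The equation $P\psi(\theta)=0$ has a unique solution $\theta_0$, which is interior. At $\theta_0$, both $P\psi\psi^\top$ and $P\partial_\theta\psi$ have full column rank.

Put
$$\mathcal L(\theta)=\sup_b\sum_i\log(1+b^\top\psi_i(\theta)),\qquad J=2\inf_\Theta\mathcal L,\qquad LR=2\mathcal L(\theta_0)-J.$$

**Theorem 6.** Suppose that Assumption 3 holds and $I_N$ is admissible. Then $\Pr[J\in I_N]/\Pr[\chi_k^2\in I_N]\to1$, and $LR\to_d\chi_d^2$ given $J\in I_N$.

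## 6 Conclusion and further discussion

Conditioning on the observed imbalance gives a first-order reason to prefer EL among methods of covariate adjustment. With bounded moments and suitable undersmoothing, EL repairs chance imbalances of size $J=o(N)$, while its competitors can fail at $J\asymp\sqrt N$. In the moment condition model, it also gives the smallest sets satisfying (2), up to the gaps in Theorem 2.

The results have limits. They concern chance imbalance and give no protection when balance fails in the population. Theorem 2 takes the kernel and bandwidth as given, so it is not an optimality result over a smoothness class. Theorem 4 conditions on the EL balance statistic, and other diagnostics must be checked against Theorem 3(a). Unbounded moments and a growing number of restrictions are not treated.

## Appendix: Proofs

Besides Hoeffding's inequality and the classical Berry–Esseen theorem, we use the following bound (Götze, 1991; Bentkus, 2003). Let $X_i\in\mathbb R^k$ be i.i.d. and centered, with identity covariance. Then the law of $N^{-1/2}\sum_iX_i$ and the standard normal law differ on any convex set by at most $C_k\mathrm E\|X_1\|^3/\sqrt N$.

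### A.1 Preliminaries and proof of Theorem 1

**Lemma 1.** Let $\|v_i\|\le B_1$ and $F(b)=\sum_{i=1}^N\log(1+b^\top v_i)$.

(i) $\sup F\ge N\|\bar v\|^2/(4B_1^2)$.

(ii) Suppose that $\|\bar v\|\le\rho$ and $\|\mathbb P_Nvv^\top-I\|\le\rho$, with $\rho\le c$. Then $F$ has a unique maximizer $\hat b$, and $\|\hat b\|\le2\|\bar v\|$. For $\|b\|\le3\rho$,
$$\nabla F(b)=N(I+O(\rho))(\hat b-b),\qquad2\{F(\hat b)-F(b)\}=(1+O(\rho))\|\nabla F(b)\|^2/N.$$

*Proof.* For (i), take $b=\bar v/(2B_1^2)$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For (ii), note that $-\nabla^2F=N(I+O(\rho))$ on $\|b\|\le3\rho$. If $\bar v\ne0$, the radial derivative is therefore negative on $\|b\|=2\|\bar v\|$. Concavity and Taylor's theorem give the claims. ∎

Fix $P\in\mathcal P_0(\kappa)$. Replacing $g$ by $(Pgg^\top)^{-1/2}g$ and $m$ by $\varepsilon$ leaves (1) unchanged. We therefore work with $V=(\varepsilon,g^\top)^\top$, which satisfies $PV=0$, $PVV^\top=I$ and $\|V\|\le B_1:=B/\sqrt\kappa$.

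For bounded $f$, put
$$f^\circ=f-Pf-P(fg^\top)g,\qquad\mathbb Gf=N^{-1/2}\sum_if_i^\circ.$$
Then $Pf^\circ=0$, $Pf^\circ g=0$ and $\|f^\circ\|_\infty\le(2+B_1)\|f\|_\infty$. With $Q_\lambda=(1+\lambda^\top g)P$, we have the identity
$$\mathbb P_Nf=Q_{\bar g}f+N^{-1/2}\mathbb Gf.\tag{3}$$
Let $\mathcal M_j$ be the set of products of $j$ coordinates of $V$, with repetition allowed. Define
$$\Xi=\sup_{j\ge1}\max_{f\in\mathcal M_j}\frac{|\mathbb Gf|}{j(2+B_1)B_1^j},\qquad\delta=\frac{\sqrt J+\Xi}{\sqrt N}.$$
Note that $|\xi|\le C\Xi$.

**Lemma 2.** (i) For every event $A$ and every $t\ge1$, $\Pr_P[A,\Xi>t]\le Ce^{-t^2/4}\mathrm{size}_P(A)$.

(ii) Suppose that $\|\bar V\|\le\rho$ and $\|\mathbb P_NVV^\top-I\|\le\rho$, with $\rho\le c$. Put $T=\sqrt N\,\mathbb P_N[\varepsilon/(1+\hat\lambda^\top g)]$. Then
$$\sqrt N(\bar g-\hat\lambda)=O(\rho\Xi),\qquad T=\xi+O(\rho\Xi),\qquad LR=(1+O(\rho))\|T\|^2.$$

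(iii) We have $\|\bar g\|\le C\sqrt{J/N}$, $\|\bar V\|\le C\delta$ and $\|\mathbb P_NVV^\top-I\|\le C\delta$.

The proof also applies, with other constants, if $\varepsilon$ is a vector. It applies as well if finitely many bounded functions are added to the coordinates used in $\mathcal M_j$.

*Proof.* (i) Let $|s|\le1$, $Ps=0$ and $Psg=0$. For $0<z\le\sqrt N$, the law $P'=(1+zs/(2\sqrt N))P$ is among those defining $\mathrm{size}_P$. Its likelihood ratio relative to $P$ is at least $\exp(z\mathbb Gs/2-z^2/4)$. Hence
$$\Pr\nolimits_P[A,\mathbb Gs>z]\le e^{-z^2/4}\Pr\nolimits_{P'}[A]\le e^{-z^2/4}\mathrm{size}_P(A).$$
For $z>\sqrt N$ the event on the left is empty. Apply this bound with $s=\pm f^\circ/((2+B_1)B_1^j)$ and $z=jt$. Then use $\sum_j(k+1)^je^{-j^2t^2/4}\le Ce^{-t^2/4}$.

(ii) By Lemma 1, $\|\hat\lambda\|\le2\rho$. For $\|\lambda\|\le2\rho$, the series
$$f_\lambda:=\frac{V}{1+\lambda^\top g}=\sum_{j\ge0}V(-\lambda^\top g)^j$$
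converges uniformly. Each coordinate of $\mathbb G[V(\lambda^\top g)^j]$ is at most $(j+1)(2+B_1)B_1^{j+1}\|\lambda\|_1^j\,\Xi$ in absolute value. Since $\mathbb Gg=0$, it follows that $\mathbb Gf_\lambda=(\xi,0)+O(\rho\Xi)$.

Moreover, $Q_\lambda f_\lambda=PV=0$ exactly. So (3) gives
$$\sqrt N\,\mathbb P_Nf_\lambda=P(f_\lambda g^\top)\sqrt N(\bar g-\lambda)+\begin{pmatrix}\xi\\0\end{pmatrix}+O(\rho\Xi),\qquad P(f_\lambda g^\top)=\begin{pmatrix}0\\I_k\end{pmatrix}+O(\rho).$$
At $\lambda=\hat\lambda$, the last $k$ coordinates on the left vanish. This gives the first claim, and the remaining coordinate gives the second. Since $\nabla L(0,\hat\lambda)=(\sqrt NT,0)$, Lemma 1(ii) gives the third.

(iii) The first bound is Lemma 1(i). The others then follow from (3). ∎

*Proof of Theorem 1.* If $J\le cN$ and $\Xi\le t\le c\sqrt N$, then $\delta$ is small. The statistics $r$ and $T$ have the same sign, so parts (ii) and (iii) of Lemma 2 give
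$$|r-\xi|\le C\delta\,\Xi.\tag{4}$$
Part (i) bounds the probability of $A\cap\{\Xi>t\}$. ∎

### A.2 Proof of Theorem 2

*Necessity.* Let $(o_1,\dots,o_N)\in\mathcal R$ be interior, and let $A$ consist of this one sample. Let $N_j$ be the multiplicities of its distinct values, and put $\Pi=\prod_j(N_j/N)^{N_j}$.

For $P'\in\mathcal P$, the measure $(1+\hat\lambda^\top g)P'$ is a probability, so it gives the sample probability at most $\Pi$. Hence $\mathrm{size}(A)\le\Pi e^{-J/2}$.

The law $\hat P$ that places mass $1/(N(1+\hat b^\top U_i))$ on each observation belongs to $\mathcal P_0$, and $\Pr_{\hat P}[A]=\Pi e^{-(J+LR)/2}$. Condition (2) at $\hat P$ now gives $e^{-LR/2}\le\alpha$. This is the first claim in (a).

For the first claim in (b), suppose that a sample of the stated kind has $|r|<z(\alpha_N)$. Then $\sup L=o(N)$, so $\bar U=o(1)$ by Lemma 1(i). Standardize by the sample second moments and apply Lemma 1(ii). This shows that $\hat b$ and $\hat\lambda$ are uniformly $o(1)$. For large $N$ the sample is therefore interior and $\hat P\in\mathcal P_0(\kappa)$. The preceding argument gives a contradiction.

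*Sufficiency in (a).* Since $\mathcal P_0(\kappa)$ is nonempty, zero is interior to the convex hull of $U(\mathcal O)$. The convex sets
$$\mathcal B=\{b:1+b^\top U\ge0\text{ on }\mathcal O\},\qquad\Lambda=\{\lambda:(0,\lambda)\in\mathcal B\}$$
are thus compact. They have nonempty interiors because $U$ is bounded.

Fix $P\in\mathcal P_0$ and $b\in\mathcal B$, and let $Q=(1+b^\top U)P$. Let $\mu$ maximize $Q\log(1+\lambda^\top g)$ over $\lambda\in\Lambda$, and put $\nu=Q/(1+\mu^\top g)$. The derivative at $\mu$ in the direction of any $\lambda\in\Lambda$ is nonpositive, so $\nu(1+\lambda^\top g)\le1$. In particular, $\nu$ has total mass $a\le1$.

For $0<s<1$, the point $y=-s\,\nu g/(1-sa)$ satisfies
$$1+\lambda^\top y\ge\frac{1-s}{1-sa}>0\quad\text{for all }\lambda\in\Lambda.$$
It lies in the convex hull of $g(\mathcal O)$, since otherwise a separating hyperplane would give $\lambda\in\Lambda$ with $1+\lambda^\top y\le0$. Choose a probability $\nu'$ with $\nu'g=y$. Then $s\nu+(1-sa)\nu'\in\mathcal P$. Letting $s\uparrow1$ and using $\ell(\mu)\le J/2$, we obtain
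$$\mathrm{size}(A)\ge\nu^{\otimes N}(A)\ge\mathrm E_P[\mathbb 1_Ae^{L(b)-J/2}].$$

Now average over $b$ uniform on $\mathcal B$. At an interior sample, the subset $(N\hat b+\mathcal B)/(N+1)$ has relative volume $(N+1)^{-k-1}$. On it, $L(b)\ge L(\hat b)+N\log\frac N{N+1}\ge L(\hat b)-1$. Therefore
$$\mathrm E_P[\mathbb 1_A\mathbb 1(\text{interior})e^{LR/2}]\le e(N+1)^{k+1}\mathrm{size}(A).$$
Markov's inequality gives the claim.

*Sufficiency in (b).* Fix $\eta\in(0,1)$ and $M\ge2$, and write $z=z(\alpha_N)\ge1$. On the event
$$\{J\le y_N,\ r>(1+\eta)z,\ \Xi\le Mz\}$$
we have $\delta=o(1)$. By (4) and Lemma 2(iii), $\xi\ge(1+\eta-o(1))z$ and $\mathbb P_N\varepsilon^2=1+o(1)$ there, uniformly over $\mathcal P_0(\kappa)$.

The law $(1+z\varepsilon/\sqrt N)P$ belongs to $\mathcal P$. On this event its log likelihood ratio is $z\xi-(1+o(1))z^2/2$, which is at least $(1+\eta)z^2/2$ for large $N$. Combining this with Lemma 2(i),
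$$\Pr\nolimits_P[A,\ J\le y_N,\ r>(1+\eta)z]\le\alpha_N\big(e^{-\eta/2}+Ce^{-(M^2-2)/4}\big)\mathrm{size}(A).$$
Choose $M$ so that the bracket is at most one, and then let $\eta$ decrease slowly with $N$. The other tail follows on replacing $m$ by $-m$. ∎

### A.3 The balance statistic and proof of Theorem 3

Write $\pi(x)=\Pr[\chi_k^2>x]$ and $\hat u=\bar g/\|\bar g\|$.

**Lemma 3.** Let $Pg=0$, $Pgg^\top=I$ and $\|g\|\le B_1$, where $P$ and $g$ may depend on $N$. If $x=o(N)$, then $\Pr_P[J>x]/\pi(x)\to1$. If also $x\to\infty$, then given $J>x$ the direction $\hat u$ is asymptotically uniform on the unit sphere.

*Proof.* For bounded $x$, use Lemma 1 and the central limit theorem. Passing to subsequences, we may therefore assume $x\to\infty$.

*Step 1: counting near-roots.* Put $\rho=(x/N)^{1/4}$. Let $\mathcal E$ be the event that $\|\bar g\|\le\rho$ and $\|\mathbb P_Ngg^\top-I\|\le\rho$. Then $\Pr_P[\mathcal E^c]\le Ce^{-cN\rho^2}$, and $N\rho^2/x\to\infty$.

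Let $s(\lambda)=N^{-1/2}\nabla\ell(\lambda)$. Fix $\eta\in(0,1)$, and let $v_\eta$ be the volume of a ball of radius $\eta$ in $\mathbb R^k$. On $\mathcal E$, Lemma 1 gives three facts about the set $\{\lambda:\|\lambda\|\le3\rho,\ \|s(\lambda)\|\le\eta\}$:

- Its volume is $(1+O(\rho))v_\eta N^{-k/2}$.
- Its points satisfy $J/2-\eta^2\le\ell(\lambda)\le J/2$.
- If $J>x$, its points satisfy $\lambda/\|\lambda\|=\hat u+o(1)$ uniformly.

For a continuous function $\phi$ from the sphere to $[1,2]$, define
$$\Psi(y)=\frac{N^{k/2}}{v_\eta}\int_{\|\lambda\|\le3\rho}\phi\Big(\frac\lambda{\|\lambda\|}\Big)\Pr\nolimits_P[\|s(\lambda)\|\le\eta,\ \ell(\lambda)>y]\,d\lambda.$$
The contribution of $\mathcal E^c$ to $\Psi$ is $O((N\rho^2)^{k/2}e^{-cN\rho^2})=o(e^{-x})$. By Fubini's theorem,
$$(1-o(1))\Psi(x/2)-o(e^{-x})\le\mathrm E_P[\phi(\hat u)\mathbb 1(J>x)]\le(1+o(1))\Psi(x/2-\eta^2)+o(e^{-x}).\tag{5}$$

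*Step 2: change of measure.* Let $y$ be $x/2$ or $x/2-\eta^2$. The likelihood ratio of $Q_\lambda$ to $P$ is exactly $e^{\ell(\lambda)}$. The probability inside $\Psi$ therefore equals $e^{-y}\int_0^\infty e^{-w}\varpi(\lambda,w)\,dw$, where
$$\varpi(\lambda,w)=\Pr\nolimits_{Q_\lambda}[\|s(\lambda)\|\le\eta,\ y<\ell(\lambda)\le y+w].$$

Put $u=\lambda/\|\lambda\|$, and define $a>0$ by $a^2/2=NQ_\lambda\log(1+\lambda^\top g)$. The radial derivative of the right side is $NP[u^\top g\log(1+\lambda^\top g)]=N\|\lambda\|(1+O(\rho))$. Hence
$$a=\sqrt N\|\lambda\|(1+O(\rho)),\qquad N^{k/2}d\lambda=(1+O(\rho))\,a^{k-1}da\,du.$$

Let $\zeta=(\ell(\lambda)-a^2/2)/a$. Under $Q_\lambda$, both $\zeta$ and $s=s(\lambda)$ are $N^{-1/2}$ times sums of centered i.i.d. variables. Their summands are $u^\top g+O(\rho)$ and $g+O(\rho)$, respectively.

If $X$ is any scalar normalized sum of this kind, with summands bounded by $\beta$, then
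$$\Pr\nolimits_{Q_\lambda}[|X|\ge t,\ y<\ell(\lambda)\le y+w]\le C\,\frac{1+w}{1+a}\,e^{-ct^2/\beta^2}.\tag{6}$$
To see this, split the sample in half. One half must contribute at least $t/2$ to $|X|$, and Hoeffding's inequality applies to that half. Given it, the other half's contribution to $\ell$ must fall in an interval of length $w$. By the Berry–Esseen theorem this has probability at most $\min\{1,C(w/a+N^{-1/2})\}$. Since $a\le\sqrt N$, (6) follows.

*Step 3: the limit.* Write $a_0=\sqrt{2y}$ and $a=a_0+v$. If $y<\ell\le y+w$, then $|\zeta|\ge(|v|/2-w)_+$. Applying (6) with $X=\zeta$ gives
$$a_0^{2-k}a^{k-1}\varpi\le C(1+w)(2+|v|)^k\exp\{-c(|v|/2-w)_+^2\}.$$
This bound is integrable with respect to $e^{-w}dw\,dv\,du$.

Now fix $(u,v,w)$ with $|v|\ne\eta$. Put $\tilde s=\zeta u+(I-uu^\top)s$, which has covariance $I+O(\rho)$. Apply (6) with $X=\zeta-u^\top s$ and $\beta=O(\rho)$. It shows that the event $\|\tilde s-s\|\ge\sqrt\rho$ contributes $o(1/a)$ to $\varpi$.

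The events $\{\|\tilde s\|\le\eta\pm\sqrt\rho,\ y<\ell\le y+w\}$ place $\tilde s$ in the intersection of a ball and a slab. The slab is orthogonal to $u$, has width $w/a$, and its position tends to $-v$. The normal approximation on this convex set has error $O(N^{-1/2})=o(1/a)$, because $x=o(N)$. Consequently,
$$a\,\varpi\to w\,(2\pi)^{-k/2}\int_{z\perp u,\ v^2+\|z\|^2\le\eta^2}e^{-(v^2+\|z\|^2)/2}\,dz.$$

Let $\gamma_\eta$ be the standard normal measure of the ball of radius $\eta$. Dominated convergence gives
$$\Psi(y)\sim\frac{\gamma_\eta}{v_\eta}\,a_0^{k-2}e^{-y}\int\phi\,du.$$
Insert this in (5) and let $\eta\downarrow0$, so that $\gamma_\eta/v_\eta\to(2\pi)^{-k/2}$. Both claims follow, since the $\chi^2_k$ tail at $x$ is asymptotic to $(2\pi)^{-k/2}x^{k/2-1}e^{-x/2}\int du$. ∎

Lemma 3 holds along every sequence of laws, and $J$ is invariant under invertible linear maps of $g$. The tail approximation is therefore uniform over balanced laws whose covariance matrix is bounded below.

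It also extends to admissible intervals by subtraction. Indeed, $\Pr[\chi_k^2\in I_N]\ge c\,\pi(\inf I_N)$. Endpoints carry negligible relative mass, and so does the tail to the right of $I_N$ when its length diverges.

*Proof of Theorem 3.* (a) For each fixed $\rho>0$, the two moment bounds in Lemma 2(ii) fail with probability at most $Ce^{-cN\rho^2}=o(\Pr_P[A_N])$. By Lemma 2(i), $\Pr_P[\Xi>t\mid A_N]\le Ce^{-t^2/4}$. Given $A_N$, it follows that $r-\xi\to_p0$ and $\mathbb P_N\varepsilon^2\to_p1$, and that $e^{t\xi}$ is uniformly integrable for each $t$.

Given $A_N$, the likelihood ratio $\prod_i(1+t\varepsilon_i/\sqrt N)$ equals $\exp(t\xi-t^2/2+o_p(1))$. It is also at most $e^{t\xi}$. Thus
$$\frac{\Pr_{P_t}[A_N]}{\Pr_P[A_N]}=\mathrm E_P[e^{t\xi-t^2/2}\mid A_N]+o(1).$$
Under uniform integrability, the right side tends to one for all $t$ exactly when $\xi\to_d\mathrm N(0,1)$ given $A_N$.

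(b) By the uniform form of Lemma 3, $\Pr_{P'}[J\in I_N]\sim\Pr[\chi_k^2\in I_N]$ uniformly over the laws defining $\mathrm{size}_P$. These include $P_t$ for large $N$, so part (a) applies. ∎

We also need a joint limit. Let $x\to\infty$ with $x=o(N)$, and let $\mathcal D$ be a subset of the sphere with positive measure and null boundary. Under $P_t$, restandardizing $g$ changes $\hat u$ by $O(N^{-1/2})$. So Lemma 3 shows that part (a) applies to $\{J>x,\ \hat u\in\mathcal D\}$. Given $J>x$, the variables $\xi$ and $\hat u$ are therefore asymptotically independent.

### A.4 Proof of Theorem 4

(a) The number $N$ of observations in the window lies in $[cnh,Cnh]$ except with probability $O(e^{-cnh})=o(e^{-x_n})$. Also $\Pr[\chi_k^2\in I_n]\ge ce^{-x_n}$. It thus suffices to argue given $N$, along any sequence in that range.

Let $P$ be the law of an observation in the window. At $\theta=\vartheta$, let $\beta=PU$ and $\Sigma=\mathrm{Var}_P(U)$. Define
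$$P^0=\{1-\beta^\top\Sigma^{-1}(U-\beta)\}P.$$
Then $P^0\in\mathcal P_0(\kappa)$ for some fixed $\kappa>0$ and all large $n$. The log likelihood ratio of $P^0$ to $P$ is $O(N\|\beta\|\|\bar U\|+N\|\beta\|^2)$.

By assumption, $(1+x_n)N\|\beta\|^2\to0$. If $M_n\to\infty$ slowly enough, the log likelihood ratio is $o(1)$ on $\{N\|\bar U\|^2\le M_n(1+x_n)\}$. By Hoeffding's inequality, the complement has probability $o(e^{-x_n})$ under both laws. Hence, uniformly over events $E$,
$$\Pr\nolimits_P[E]=(1+o(1))\Pr\nolimits_{P^0}[E]+o(e^{-x_n}).$$
Theorem 3(b) now gives the claim.

(b) The law $P$ in the window satisfies $PU=0$ exactly. The standardized variables are $\varepsilon=WY/\sqrt{\omega_2}$ and $g=W(1,Z)^\top/\sqrt{\omega_2}$. We show that, whenever $\delta\le c$,
$$\frac{\sqrt N\tilde\vartheta}{2\sqrt{\omega_2}}=\xi+\mathscr B\sqrt N\,\bar g_2^2+O\big(\delta(\Xi+J/\sqrt N)\big).\tag{7}$$

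*Cressie–Read weights.* The weights are proportional to $w(\hat\mu^\top g_i)$, where
$$w(t)=(1+(1+\varrho)t)^{-1/(1+\varrho)}=1-t+(1+\varrho/2)t^2+O(t^3),$$
with $w(t)=e^{-t}$ for $\varrho=-1$. The multiplier solves $\mathbb P_N[w(\hat\mu^\top g)g]=0$. As in Lemma 1, $\hat\mu=(I+O(\delta))\bar g$.

By (3), $\mathbb P_N(\varepsilon g)=P(\varepsilon gg^\top)\bar g+O(\Xi/\sqrt N)$ and $\mathbb P_N(\varepsilon gg^\top)=P(\varepsilon gg^\top)+O(\delta)$. Therefore
$$\sqrt N\,\mathbb P_N[w(\hat\mu^\top g)\varepsilon]=\xi+\frac\varrho2\sqrt N\,\bar g^\top P(\varepsilon gg^\top)\bar g+O\big(\delta(\Xi+J/\sqrt N)\big).$$
In Design 1, $P(\varepsilon gg^\top)=\omega_3\omega_2^{-3/2}\mathrm{diag}(0,1)$. The denominator $\mathbb P_N[w(\hat\mu^\top g)WD]$ equals $1/2+O(\delta)$. This gives (7).

*Regression.* Let $S$ be the vector of regressors, consisting of the polynomials in $X/h$ on each side and $Z$. Let $f$ collect the entries of $KSS^\top$ and $KSY$, where $K=K(X/h)$, and include these entries in $\Xi$. Then $\tilde\vartheta=\Phi(\mathbb P_Nf)$, with $\Phi$ smooth near $Pf$.

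We have $P(KSY)=0$, and $Z$ is orthogonal to the polynomials. It follows that $\nabla\Phi(Pf)^\top f=2WY$. By (3),
$$\tilde\vartheta=\Phi(Q_{\bar g}f)+2\sqrt{\omega_2}\,\xi/\sqrt N+O(\delta\Xi/\sqrt N).$$

Write the density of $Q_{\bar g}$ as $1+W(\lambda_1+\lambda_2Z)$, where $\lambda=\bar g/\sqrt{\omega_2}$. By partitioned regression, $\Phi(Q_{\bar g}f)=\Delta_Y-\gamma\Delta_Z$. Here $\Delta_Y$ and $\Delta_Z$ are the unadjusted local polynomial jumps under $Q_{\bar g}$, and $\gamma$ is the coefficient of $Z$.

Under this law, $\mathrm E[Y\mid X]=0$ and $\mathrm E[Z\mid X]=\lambda_2W/(1+\lambda_1W)$. So $\Delta_Y=0$ and $\Delta_Z=2\omega_2\lambda_2+O(\|\lambda\|^2)$. Furthermore,
$$\gamma=\frac{\lambda_2\int_0^1K\mathcal K}{\int_0^1K}+O(\|\lambda\|^2)=2\lambda_2+O(\|\lambda\|^2),$$
because $\mathcal K$ reproduces the linear function $K(t)=1-t$ at zero. Hence $\Phi(Q_{\bar g}f)=-4\bar g_2^2+O(\|\bar g\|^3)$, which gives (7).

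*Conclusion.* Given $J>x_n$, we have $N/(nh)\to_p1$, $J/x_n\to_p1$, $\Xi=O_p(1)$ and $\delta\to_p0$. Lemma 1 gives $N\bar g_2^2=(1+O(\delta))J\hat u_2^2$. Take $u_n=\hat u_2$ and use the joint limit at the end of Section A.3. The coverage statements follow along subsequences. Indeed, the limit of $u_n$ is almost surely nonzero, and a nonzero shift strictly lowers the normal probability of a symmetric interval. ∎

### A.5 Proof of Theorem 5

(a) Condition on $N$, and define $P^0$ as above from the moments that omit the candidates. Since $N\|\beta\|^2\to0$, the two laws of the sample are $o(1)$ apart in total variation. We may therefore work under $P^0$.

The density of $P^0$ depends only on $(Y,D,X,Z)$, so Assumption 2 continues to hold. Thus $WC_j$ has mean zero and is orthogonal to $U$. Every augmented specification then belongs to $\mathcal P_0(\kappa)$ for a common $\kappa$, and all of them have the same $\xi$.

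Let $x=2\log q-a\log\log q$. Lemma 3, with $k+1$ restrictions, gives
$$\mathrm{size}_{P^0}(J_j>x)\le(\log q)^C/q$$
uniformly in $j$. Take $t^2=M\log\log q$ with $M$ large. By Lemma 2(i),
$$\Pr[J_j>x\text{ and }\Xi_j>t\text{ for some }j]\le C(\log q)^{C-M/4}\to0.$$
For each $\eta>0$, Lemma 3 and a union bound also give $\max_jJ_j\le(2+\eta)\log q$ with probability tending to one. By (4), with probability tending to one, all flagged $j$ satisfy
$$|r_j-\xi|\le C\delta_j\Xi_j\le C\sqrt{\log q\log\log q/N}\to0.$$
Finally, $r_0-\xi\to_p0$ and $\xi\to_d\mathrm N(0,1)$.

(b) We first show that some candidate is flagged. Condition on the $(X_i,H_i)$, and put $c_i=\sqrt2W_iH_i$. With probability tending to one, $\sum_ic_i^2\asymp N$. The $J_j$ are conditionally i.i.d., and for every $\lambda$,
$$J_j/2\ge\ell_j:=\sum_i\log(1+\lambda c_iR_{ij}).$$

Let $y=\log q-\log\log q$. Choose $\lambda\asymp\sqrt{y/N}$ so that $\ell_j$ has mean $y$ under the law with density $e^{\ell_j}$. Under that law, its summands are independent and $O(\lambda)$, and its variance is of order $y$. By the Berry–Esseen theorem, the event $y<\ell_j\le y+1$ has probability at least $cy^{-1/2}-CN^{-1/2}$ under that law.

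Since $y=o(N)$, the original conditional probability of $J_j>2y$ is at least
$$ce^{-y}y^{-1/2}\ge c\sqrt{\log q}/q.$$
So $\max_jJ_j>2y$ with probability tending to one, and part (a) applies with $a=2$.

The same argument gives $J_{\hat\jmath}/(2\log q)\to_p1$, $\delta_{\hat\jmath}\to_p0$ and $\delta_{\hat\jmath}\Xi_{\hat\jmath}\to_p0$. The first coordinate of $\bar g$ does not depend on $j$ and is $O_p(N^{-1/2})$. Hence $N\bar g_2^2/(2\log q)\to_p1$ for the selected specification. Each specification is a copy of Design 1, so (7) completes the proof. ∎

### A.6 Proof of Theorem 6

By subtraction, it suffices to consider $I_N=(x,\infty]$ with $0\le x=o(N)$. After linear changes of $\psi$ and $\theta$, we may assume that
$$V=\psi(\theta_0)=\begin{pmatrix}\varepsilon\\g\end{pmatrix},\qquad PVV^\top=I,\qquad\Gamma:=P\partial_\theta\psi(\theta_0)=\begin{pmatrix}I_d\\0\end{pmatrix}.$$
Let $J_0$ be the statistic $2\sup\ell$ formed from this $g$. Include the entries of $\partial_\theta\psi(\theta_0)$ in $\Xi$.

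Put $\rho=((1+x)/N)^{1/4}$. Let $\mathcal E$ be the event that $\sup_\theta\|(\mathbb P_N-P)\psi(\theta)\|\le\rho$ and that the sample means of $VV^\top$ and $\partial_\theta\psi(\theta_0)$ are within $\rho$ of their expectations. The class $\{\psi(\theta)\}$ is bounded and Lipschitz in $\theta$, so the supremum has mean $O(N^{-1/2})$. The bounded differences inequality gives $\Pr[\mathcal E^c]\le Ce^{-cN\rho^2}=o(\pi(x))$.

*Step 1: expansion on $\mathcal E$.* By Lemma 1, $\mathcal L(\theta_0)\le CN\rho^2$ and $\mathcal L(\theta)\ge cN\|\mathbb P_N\psi(\theta)\|^2$. Assumption 3 gives $\|P\psi(\theta)\|\ge c\|\theta-\theta_0\|$. The infimum of $\mathcal L$ is therefore attained inside a ball of radius $C\rho$ around $\theta_0$.

On that ball the maximizing $b$ is $O(\rho)$. The second derivatives of $\sum_i\log(1+b^\top\psi_i(\theta))$ in $(\theta,\theta)$, $(b,\theta)$ and $(b,b)$ are $O(N\rho)$, $N(\Gamma+O(\rho))$ and $-N(I+O(\rho))$, respectively. The implicit function theorem gives $\nabla^2\mathcal L=N(I+O(\rho))$. Hence
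$$LR=(1+O(\rho))\frac{\|\nabla\mathcal L(\theta_0)\|^2}N,\qquad\nabla\mathcal L(\theta_0)=N\hat\Gamma^\top\hat b,\qquad\hat\Gamma=\mathbb P_N\frac{\partial_\theta\psi(\theta_0)}{1+\hat b^\top V},$$
where $\hat b$ is the multiplier at $\theta_0$.

Lemmas 1(ii) and 2(ii) give
$$\sqrt N\{\hat b-(0,\hat\lambda)\}=(\xi,0)+O(\rho\Xi),\qquad2\mathcal L(\theta_0)-J_0=\|\xi\|^2+O(\rho\Xi^2).$$
Let $f_\lambda=\partial_\theta\psi(\theta_0)/(1+\lambda^\top g)$. Then $Q_\lambda f_\lambda=\Gamma$, and the series argument in Lemma 2 gives $\mathbb Gf_\lambda=O(\Xi)$. By (3) and Lemma 2(ii),
$$\hat\Gamma=\mathbb P_Nf_{\hat\lambda}+O(\Xi/\sqrt N)=\Gamma+O(\Xi/\sqrt N).$$
Since $\Gamma^\top(0,\hat\lambda)=0$ and $\hat b=O(\rho)$, we obtain $\sqrt N\hat\Gamma^\top\hat b=\xi+O(\rho\Xi)$. Consequently,
$$LR=\|\xi\|^2+O(\rho\Xi^2),\qquad J=J_0+O(\rho\Xi^2).\tag{8}$$

*Step 2: replacing $J$ by $J_0$.* On $\mathcal E$, the events $\{J>x\}$ and $\{J_0>x\}$ can differ only if $|J_0-x|\le C\rho\Xi^2$. If $\Xi\le\rho^{-1/4}$, this forces $|J_0-x|\le C\sqrt\rho$, which has probability $o(\pi(x))$ by Lemma 3.

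For the remaining cases, let $t=2^j\rho^{-1/4}$ with $j\ge0$. Use Lemma 2(i), Lemma 3 and the bound $\pi(x-s)\le Ce^s\pi(x)$ to get
$$\Pr[t<\Xi\le2t,\ J_0\ge x-4C\rho t^2]\le C'e^{-t^2/4+4C\rho t^2}\pi(x).$$
The sum over $j$ is $o(\pi(x))$. So the two events differ by a set of probability $o(\pi(x))$, and $\Pr[J>x]\sim\pi(x)$.

Given $J_0>x$, Lemma 2(i) shows that $\Xi=O_p(1)$. The proof of Theorem 3, applied to each linear combination of $\varepsilon$, shows that $\xi\to_d\mathrm N(0,I_d)$. The result now follows from (8). ∎
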